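# The Price of Incompressibility: Whitney's Extension Problem for Divergence-Free Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when velocities prescribed at $N$ arbitrary points of $\mathbb R^d$, $d\ge2$, admit a divergence-free interpolant of a given Hölder norm $C^s$, and how close a linear method can come to the least norm. Without the divergence constraint, theorems of Whitney and Fefferman show that it suffices to test boundedly many points at a time, and that a linear method loses only a constant factor. We prove that both statements fail for divergence-free fields for every $s>0$, and that the problem changes character at $s=2$. For $0<s\le2$ we determine the least norm up to a constant factor: it is a local term plus the optimal congestion of a network flow. The worst-case loss of the best linear method is then of exact order $\log N$. For $s>2$ the interpolation problem encodes, up to a constant factor, every full-rank problem $\min\{\|a\|_\infty:Aa=y\}$, with a number of points polynomial in the size and conditioning of $A$. The worst-case loss then lies between two positive powers of $N$. Finally, for every $s>0$ and quasi-uniform nodes of fill distance $h$ in a cube, the best linear divergence-free reconstruction has worst-case uniform error of exact order $h^s\log(1/h)$. The logarithm disappears if linearity or exact incompressibility is given up, or if the nodes are refined along dyadic faces.

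**Keywords:** incompressible flow, scattered data interpolation, Whitney extension, kernel methods, network flows

## 1 Introduction

The velocity of an incompressible fluid is often known only at scattered points, as in particle velocimetry, ocean observation, and the training data of surrogate models. Before such data can be differentiated or used to transport particles, one must solve
$$
\nabla\cdot u=0\ \text{ in }\mathbb R^d,\qquad u=f\ \text{ on }E, \tag{1}
$$
where $E$ is the set of nodes and $f$ holds the samples. Three families of methods are common:

1. finite elements whose degrees of freedom are fluxes rather than point values (Raviart and Thomas, 1977);
2. matrix-valued kernels (Narcowich and Ward, 1994; Fuselier, 2008; Sun et al., 2026);
3. constrained polynomial fitting and quasi-interpolation (Chu and Kaji, 2026; Gao, 2026).

Sharma et al. (2026) build an exactly incompressible operator learning method on the second family. Their reconstruction is linear in the samples, and it has the least norm in the Hilbert space of the kernel. However, pointwise guarantees are expressed in Hölder norms, and so is the Kolmogorov scaling $|u(x)-u(y)|\sim|x-y|^{1/3}$ behind their multiscale kernel. This raises two questions. How small can the $C^s$ norm of a solution of (1) be? Can any kernel, or any linear method at all, come within a constant factor of it?

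Without the divergence constraint, this is the extension problem of Whitney (1934). After work of Brudnyi and Shvartsman (1997) on low orders, Fefferman (2005a,b, 2009) answered both questions for all $s$. The least norm is determined by subsets of $E$ of bounded size, which is called the *finiteness principle*, and a linear operator attains it up to a constant. Fefferman and Luli (2014) treated vector fields under pointwise constraints. These arguments patch local solutions with cutoff functions, and cutoffs destroy incompressibility. Divergence-free extension has been studied for fields given on a whole domain (Kato et al., 2000; Gmeineder and Schiffer, 2024), and Schiffer (2022) used a Whitney-type construction to truncate closed forms. We know of no earlier answer to either question for point data.

In this work, we show that the answers differ from the classical ones and depend on whether $s\le2$.

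| | No constraint | Divergence-free, $0<s\le2$ | Divergence-free, $s>2$ |
|---|---|---|---|
| Least norm, up to a constant | given by bounded subsets | given by bounded subsets and one network flow | encodes general $\ell^\infty$ minimization |
| Loss of the best linear method on the worst $N$ nodes | bounded | of order $\log N$ | between $N^c$ and $N^{1/2}$, up to constants |

The loss is present on well-spaced nodes too. On quasi-uniform nodes in a cube, a reconstruction from point samples cannot be linear, exactly incompressible, and of optimal order in the uniform norm all at once. This applies to every divergence-free kernel chosen independently of the sampled values.

Section 2 constructs interpolants from network flows. Section 3 solves the problem for $s\le2$ and derives the convergence rates. Section 4 treats $s>2$, and Section 5 discusses consequences and limitations.

## 2 A Network-Flow Method for Divergence-Free Interpolation

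### 2.1 Overview of the extension problem

Fix $d\ge2$ and $s>0$, and put $m=\lceil s\rceil-1$. The space $C^s$ consists of fields on $\mathbb R^d$ whose derivatives up to order $m$ are bounded and whose $m$th derivatives are Hölder continuous with exponent $s-m\in(0,1]$. For integer $s$ this is $C^{s-1,1}$. We write $\|\cdot\|$ for its norm and $\mathcal D^s$ for the subspace of fields that are divergence-free as distributions. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s$, $d$ and the order of differentiation, unless stated otherwise.

For a set $E$ of $N$ points and $f:E\to\mathbb R^d$, define
$$
\|f\|_E=\inf\{\|u\|:u\in\mathcal D^s,\ u=f\text{ on }E\}.
$$
Let $\Lambda_s(E)$ be the infimum of all $\Lambda$ for which some linear map $T$ into $\mathcal D^s$ satisfies $Tf=f$ on $E$ and $\|Tf\|\le\Lambda\|f\|_E$ for every $f$. Put
$$
\Lambda_s(N)=\sup_{\#E\le N}\Lambda_s(E).
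$$

### 2.2 Our contribution

Call $F\in C^s$ *admissible* for $f$ if $F=f$ on $E$ and its Taylor polynomial $P_x$ of degree $m$ at each $x\in E$ is divergence-free. The second condition is empty for $s\le1$. For $1<s\le2$ it says that $\nabla\cdot F=0$ on $E$. Set
$$
\delta(x)=\min\{1,\operatorname{dist}(x,E)\},\qquad
\operatorname{Flux}(F)=\sup_U\frac{\left|\int_{\partial U}F\cdot\nu\,dS\right|}{\int_{\partial U}\delta^s\,dS},
$$
where $U$ runs over bounded smooth open sets with outer normal $\nu$.

A correction of unit norm that preserves the Taylor polynomials has size $O(\delta^s)$. The unwanted divergence of $F$ must therefore be carried between the nodes through a medium of capacity $\delta^s$. This is a maximum flow problem of the kind studied by Strang (1983).

> **Algorithm 1.**
> 1. Choose an admissible field $F$.
> 2. Patch its Taylor polynomials into a field $F^\sharp$, and record the divergence of $F^\sharp$ on each Whitney cube.
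> 3. Route these demands through the network of Whitney cubes.
> 4. Turn the flow into a field $v$ that vanishes on $E$, and return $F^\sharp-v$.

### 2.3 The Whitney network

Take the maximal dyadic cubes $Q$ of side $\ell_Q\le1$ with $3Q\cap E=\emptyset$. They tile $\mathbb R^d\setminus E$, and touching cubes have sides within a factor $4$. The dilates $Q^*=1.1Q$ meet only when the cubes touch, and $\delta\asymp\ell_Q$ on $Q^*$. Let $\theta_Q\ge0$ be a smooth partition of unity, supported in the interiors of the $Q^*$, with $|\nabla^k\theta_Q|\lesssim\ell_Q^{-k}$.

Join touching cubes by an edge of capacity
$$
c_{QQ'}=\max(\ell_Q,\ell_{Q'})^{s+d-1}.
$$
This graph is connected and locally finite. A *flow* is an antisymmetric function $\varphi$ on oriented edges. Its divergence at $Q$ is $\sum_{Q'}\varphi(Q,Q')$, and its *congestion* is $\sup_e|\varphi(e)|/c_e$. For a set $S$ of cubes, $c(\partial S)$ is the total capacity of the edges leaving $S$.

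Fix an ordering of $E$ and a large constant $L=L(d)$. If $\ell_Q<1$, let $x_Q$ be the *first* point of $E$ within distance $L\ell_Q$ of the center of $Q$, and put $P_Q=P_{x_Q}$. If $\ell_Q=1$, let $x_Q$ be the center of $Q$ and put $P_Q=0$. Define
$$
F^\sharp=\sum_Q\theta_QP_Q,\qquad g=\nabla\cdot F^\sharp,\qquad b_Q=\int\theta_Q\,g,\qquad b(S)=\sum_{Q\in S}b_Q .
$$
Near each $x\in E$ we have $F^\sharp=P_x$. Thus $F^\sharp$ extends to a smooth, compactly supported interpolant of $f$.

For touching cubes, Taylor's theorem gives $|\nabla^k(P_Q-P_{Q'})|\lesssim\|F\|\ell_Q^{s-k}$ on $Q^*$. Since every $P_Q$ is divergence-free, $g=\sum_{Q'}\nabla\theta_{Q'}\cdot(P_{Q'}-P_Q)$ there. Whitney's usual estimates follow:
$$
\|F^\sharp\|\lesssim\|F\|,\qquad |F-F^\sharp|\lesssim\|F\|\delta^s,\qquad |\nabla^kg|\lesssim\|F\|\delta^{s-1-k}. \tag{2}
$$

**Lemma 1 (Demands).** *The demand $b$ has sum zero and is supported on a set of $O(N^2)$ cubes that depends only on $E$. If $c(\partial S)<\infty$, then*
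$$
|b(S)|\lesssim\big(\|F\|+\operatorname{Flux}(F)\big)\,c(\partial S).
$$

*Proof.* If $b_Q\ne0$, then $P_Q\ne P_{Q'}$ for some neighbor $Q'$. Only $O(N)$ neighboring pairs contain exactly one cube of side $1$. In the remaining case both sides are less than $1$ and $x_Q\neq x_{Q'}$. By the ordering rule, one of these two points, say $y$, lies in only one of the two selection balls. Hence
$$
(L/4-C)\ell_Q\le\operatorname{dist}(y,Q)\le CL\ell_Q .
$$
The point $x\in E$ nearest to $Q$ lies within $C\ell_Q$ of it. For large $L$ we get $\ell_Q\asymp|x-y|\gtrsim\operatorname{dist}(x,Q)$, so each pair $(x,y)$ accounts for $O(1)$ cubes. Also $\sum_Q b_Q=\int g=0$.

For finite $S$, put $\chi=\sum_{Q\in S}\theta_Q$. Sard's theorem and the coarea formula give
$$
|b(S)|=\Big|\int\nabla\chi\cdot F^\sharp\Big|\le\operatorname{Flux}(F^\sharp)\int|\nabla\chi|\,\delta^s\lesssim\operatorname{Flux}(F^\sharp)\,c(\partial S).
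$$
By (2), $\operatorname{Flux}(F^\sharp)\lesssim\|F\|+\operatorname{Flux}(F)$.

If $S$ covers a bounded region, discard its cubes of side less than $\varepsilon$. This adds $O(N\varepsilon^{s+d-1})$ to $c(\partial S)$, and we let $\varepsilon\to0$. In general, $c(\partial S)<\infty$ means that only finitely many edges between unit cubes are cut. The exterior of a large box is connected, so either $S$ or its complement covers a bounded region. Since $b$ has sum zero, the bound follows. ∎

### 2.4 From flows to fields

**Lemma 2 (Correction).** *Let $\varphi$ be a flow with divergence $b$ and congestion at most $M$. There is $u\in\mathcal D^s$, depending linearly on $(F,\varphi)$, with $u=f$ on $E$ and $\|u\|\lesssim\|F\|+M$.*

*Proof.* On an open cube, a smooth compactly supported function of mean zero is the divergence of a smooth compactly supported field, obtained by integrating one variable at a time. On the unit cube this construction is linear and bounded in every $C^k$ norm. We use its rescalings.

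Let $\beta_Q$ be a standard bump of integral one in $Q$. There is $v_Q$ supported in $Q^*$ with
$$
\nabla\cdot v_Q=\theta_Qg-b_Q\beta_Q,\qquad|\nabla^kv_Q|\lesssim\|F\|\ell_Q^{s-k}.
$$
For neighboring cubes, $Q^*\cap Q'^*$ contains a cube of side $\gtrsim\ell_Q$. Passing through a bump in that cube gives $V_{QQ'}=-V_{Q'Q}$, supported in $Q^*\cup Q'^*$, with
$$
\nabla\cdot V_{QQ'}=\beta_Q-\beta_{Q'},\qquad|\nabla^kV_{QQ'}|\lesssim\ell_Q^{1-d-k}.
$$
Put
$$
v=\sum_Qv_Q+\tfrac12\sum_{Q,Q'}\varphi(Q,Q')V_{QQ'}.
$$
Off $E$ we have $\nabla\cdot v=g$ and $|\nabla^kv|\lesssim(\|F\|+M)\delta^{s-k}$ for $k\le m+1$. Hence $v$, extended by zero to $E$, satisfies $\|v\|\lesssim\|F\|+M$.

The field $u=F^\sharp-v$ interpolates $f$. It is bounded and divergence-free off a finite set, so it is divergence-free everywhere because $d\ge2$. ∎

### 2.5 Linear routing

A flow of least congestion generally depends nonlinearly on the demand. A linear choice is known as an *oblivious routing*. The next lemma is the theorem of Räcke (2008), in the terminal form of Englert et al. (2014), and it uses the random partitions of Fakcharoenphol et al. (2004). We include the proof because our graph is infinite.

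**Lemma 3 (Routing).** *Let $K$ be a set of $k\ge2$ vertices of a connected, locally finite graph with positive capacities. There is a linear map $R$, from demands of sum zero on $K$ to flows, such that $Rb$ has divergence $b$ and the following holds. If $|b(S)|\le Mc(\partial S)$ whenever $c(\partial S)<\infty$, then $Rb$ has congestion $O(M\log k)$.*

*Proof.* A *scheme* is a finite list of vertex sets $S_t$ with $c(\partial S_t)<\infty$, and of unit flows $\gamma_t$ along finite paths, such that $\sum_tb(S_t)\gamma_t$ has divergence $b$ for every demand $b$. Its *load* is the finitely supported function
$$
e\mapsto c_e^{-1}\sum_tc(\partial S_t)\,|\gamma_t(e)|.
$$
It suffices to find a convex combination of schemes with load $O(\log k)$ on every edge. By the Hahn–Banach theorem in $c_0$, whose dual is $\ell^1$, this follows from the next claim. For any edge lengths $\lambda_e>0$ with $\sum_ec_e\lambda_e\le1$, some scheme satisfies
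$$
\sum_tc(\partial S_t)\operatorname{length}(\gamma_t)\lesssim\log k. \tag{3}
$$

Use the path metric of $\lambda$. Order $K$ uniformly at random, and independently choose $\xi$ uniformly in $[1,2]$. Let $\pi_i(v)$ be the first element of $K$ within distance $\xi2^i$ of the vertex $v$, or a dummy symbol if there is none. Fix integers $i_0<i_1$ so that, on $K$, $\pi_{i_0}$ is always the identity and $\pi_{i_1}$ is always constant.

For $i_0\le i<i_1$ and distinct $p,q\in K$, take the set
$$
\{v:\pi_i(v)=p,\ \pi_{i+1}(v)=q\}
$$
if it is nonempty, together with a path of length $O(2^i)$ from $p$ to $q$. The divergences telescope to $b$. The left side of (3) is at most a constant times
$$
\sum_{e=\{v,w\}}c_e\sum_i2^i\,\mathbf 1\{\pi_i(v)\ne\pi_i(w)\}. \tag{4}
$$

Fix $e=\{v,w\}$, and list $K$ as $p_1,\dots,p_k$ by increasing distance to $e$. If $\pi_i(v)\ne\pi_i(w)$, then the first terminal whose ball meets $e$ covers exactly one endpoint. If that terminal is $p_j$, then $\xi2^i$ lies in a fixed interval $I_j$ of length at most $\lambda_e$, and $p_j$ precedes $p_1,\dots,p_{j-1}$. The latter event has probability $1/j$, and
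$$
\sum_i2^i\,\mathbb P(\xi2^i\in I_j)\le\lambda_e.
$$
Thus (4) has expectation at most $\sum_{j\le k}1/j$. An outcome no larger than the expectation satisfies (3), and all its sets have $c(\partial S_t)<\infty$. ∎

## 3 Extension theorems and convergence rates

We first show that bounded flux is sufficient for every $s$. For $s\le2$ it is also necessary, whichever admissible field is chosen.

**Theorem 1 (Flux criterion).** *Let $E\subset\mathbb R^d$ be finite, and let $F$ be admissible for $f$.*

1. *For every $s>0$, $\ \|f\|_E\lesssim\|F\|+\operatorname{Flux}(F)$.*
2. *For $0<s\le2$, $\ \operatorname{Flux}(F)\lesssim\|F\|+\|f\|_E$.*

*Proof.* Gale's (1957) theorem states that, in a finite network, a demand of sum zero can be routed with congestion $M$ if and only if $|b(S)|\le Mc(\partial S)$ for all $S$. Merge all cubes outside a large finite set into one vertex, and apply this theorem with Lemma 1. A diagonal limit gives a flow on the Whitney network with divergence $b$ and congestion $\lesssim\|F\|+\operatorname{Flux}(F)$. Lemma 2 then proves the first statement.

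For the second, take an interpolant $u\in\mathcal D^s$ and put $v=F-u$. Then $v=0$ on $E$ and $\operatorname{Flux}(F)=\operatorname{Flux}(v)$. If $s\le1$, then $|v|\lesssim\|v\|\delta^s$, which is enough.

Let $1<s\le2$. Now $v$ may be as large as $\delta$, so we replace it by a smaller field with the same fluxes. Define
$$
\Pi(x)=\sum_Q\theta_Q(x)\,x_Q .
$$
This map is smooth off $E$, with $|\Pi(x)-x|\lesssim\delta(x)$ and $|D\Pi|\lesssim1$. We claim that
$$
|v(\Pi(x))|\lesssim\|v\|\delta(x)^s,\qquad|\nabla\cdot v|\lesssim\|v\|\delta(x)^{s-1}\ \text{ on the segment }[x,\Pi(x)]. \tag{5}
$$
Both bounds are immediate if $\delta(x)\gtrsim1$. Otherwise every $x_Q$ that contributes to $z=\Pi(x)$ belongs to $E$, so
$$
0=v(x_Q)=v(z)+Dv(z)(x_Q-z)+O(\|v\|\delta(x)^s).
$$
Averaging with the weights $\theta_Q(x)$ removes the linear term and gives the first bound. The second holds because $\nabla\cdot v\in C^{s-1}$ vanishes on $E$.

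Let $\omega$ be the flux $(d-1)$-form of $v$. The homotopy formula for the straight-line homotopy from $\Pi$ to the identity reads
$$
\omega=\Pi^*\omega+\mathcal K\,d\omega+d\,\mathcal K\omega\qquad\text{off }E.
$$
Here $\mathcal K$ contracts a form with $x-\Pi(x)$ and integrates its pullback along the homotopy. By (5), the field $V$ with flux form $\Pi^*\omega+\mathcal Kd\omega$ satisfies $|V|\lesssim\|v\|\delta^s$. The difference $v-V$ is continuous and divergence-free off $E$, hence everywhere. Therefore $\operatorname{Flux}(v)=\operatorname{Flux}(V)\lesssim\|v\|$. Taking the infimum over $u$ finishes the proof. ∎

To choose $F$, we use the following special case of the theorems of Fefferman (2005b, 2009).

> **Fefferman's theorem for ideals.** Let $2<t\le3$ and let $X\subset\mathbb R^n$ be finite. For each $x\in X$, let $I_x$ be an ideal in the ring of 2-jets at $x$. There is a linear map from families of 2-jets $(J_x)_{x\in X}$ to functions $G\in C^t$ whose jet at each $x$ lies in $J_x+I_x$. Moreover $\|G\|_{C^t}\le CM$, provided that on each subset of at most $k$ points these conditions can be met by some function of norm at most $M$. The constants $k$ and $C$ depend only on $n$.

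**Theorem 2 (Solution up to two derivatives).** *Let $0<s\le2$. There is $k=k(d)$ such that, for every set $E$ of $N$ points, some linear choice $f\mapsto F_f$ of admissible fields satisfies*
$$
\|f\|_E\asymp\max_{S\subset E,\ \#S\le k}\|f\|_S+\operatorname{Flux}(F_f). \tag{6}
$$
*The last term may be replaced by the least congestion of a flow that routes the demand of $F_f$. Furthermore,*
$$
\Lambda_s(E)\lesssim\log(N+1).
$$

*Proof.* Write $\|f\|_{\rm loc}$ for the maximum in (6), so that $\|f\|_{\rm loc}\le\|f\|_E$. We first find a linear admissible choice with $\|F_f\|\lesssim\|f\|_{\rm loc}$. For $s\le1$, Whitney's operator does this with $k=2$.

For $1<s\le2$ we add variables, as in Fefferman and Luli (2014). Use coordinates $(y,\xi)\in\mathbb R^{2d}$, and put $X=E\times\{0\}$ and $J_x=\xi\cdot f(x)$. Let $I_x$ consist of the 2-jets whose value and gradient vanish at $(x,0)$ and which are annihilated by $\sum_i\partial_{y_i}\partial_{\xi_i}$. Multiplying such a jet by another jet only multiplies it by a scalar, so $I_x$ is an ideal.

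Suppose that $u\in\mathcal D^s$ interpolates $f$ on $S$, with Taylor polynomials $P_x$. The jets $\xi\cdot P_x(y)$ lie in $J_x+I_x$. They satisfy Whitney's $C^{s+1}$ compatibility conditions on $S\times\{0\}$ with constant $O(\|u\|)$, so they extend to a function of that norm. Fefferman's theorem now gives $G$, linear in $f$, with $\|G\|_{C^{s+1}}\lesssim\|f\|_{\rm loc}$. The field $F_f=\nabla_\xi G(\cdot,0)$ is admissible and has the required bound.

Theorem 1 gives (6). Its proof and Lemma 2 give the version with congestion. Finally, Lemma 1 and Theorem 1 show that the demand of $F_f$ satisfies $|b(S)|\lesssim\|f\|_E\,c(\partial S)$ and lives on $O(N^2)$ fixed cubes. Route it by Lemma 3 and apply Lemma 2. Every step is linear in $f$. ∎

The global term in (6) cannot be removed by increasing $k$.

**Proposition 1 (No finiteness principle).** *For every $s>0$ and every $k$, the ratio $\|f\|_E/\max_{\#S\le k}\|f\|_S$ is unbounded over finite sets $E$ and data $f$.*

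*Proof.* Let $E$ be $\varepsilon$-dense in the unit sphere, and let $f$ be the restriction of $u_0(x)=x/|x|^d$. Given $k$ nodes, some ray from the origin stays at distance $c_k>0$ from them. Subtract from $u_0$ the multiple of the tangent measure of this ray that cancels the source at the origin. Then mollify radially at a scale below $\min(c_k,1)$. The result lies in $\mathcal D^s$ and has norm at most $C_k$. It matches $f$ at the $k$ nodes because $u_0$ is harmonic there.

If $u\in\mathcal D^s$ matches all of $f$, then $|u-u_0|\lesssim(1+\|u\|)\varepsilon^{\min(s,1)}$ on the sphere. The flux of $u$ through the sphere is zero, while that of $u_0$ is a positive constant. Hence $\|f\|_E\to\infty$ as $\varepsilon\to0$. ∎

We next turn to convergence rates on $\Omega=[0,1]^d$. A *linear incompressible reconstruction* is any linear map $T$ from data on $E\subset\Omega$ to continuous fields on $\Omega$ that are divergence-free in the interior. It need not interpolate. Define
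$$
e_s(E)=\inf_T\ \sup_{u\in\mathcal D^s,\ \|u\|\le1}\ \|u-T(u|_E)\|_{L^\infty(\Omega)}.
$$

**Theorem 3 (Quasi-uniform nodes).** *Let $s>0$. Suppose that $E\subset\Omega$ has fill distance $h$ and that its points are at least $h/\rho$ apart. For small $h$, with constants that also depend on $\rho$,*
$$
e_s(E)\asymp h^s\log(1/h),\qquad\Lambda_s(E)\gtrsim\log(1/h).
$$
*Error $O(h^s)$ is attained by a linear method that need not be divergence-free, and by a divergence-free method that need not be linear.*

*Proof.* **Upper bounds.** Let $u\in\mathcal D^s$ with $\|u\|\le1$. By Markov's inequality, the nodes in any subcube of side $Ch$ control polynomials of degree $m$ on that subcube (Wendland, 2005, Chapter 3). Fit such polynomials by least squares and patch them by a partition of unity at scale $h$. Each fit differs locally by $O(h^s)$ from a Taylor polynomial of $u$, which is divergence-free. We obtain a smooth field $F$, linear in the samples, with
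$$
|F-u|\lesssim h^s,\qquad|\nabla\cdot F|\lesssim h^{s-1}\quad\text{on }\Omega. \tag{7}
$$
In particular, a field $v\in\mathcal D^s$ that vanishes on $E$ satisfies
$$
|v|\lesssim h^s\|v\|\quad\text{on }\Omega. \tag{8}
$$
So $F$ has error $O(h^s)$, and so does any divergence-free interpolant of nearly least norm.

To correct $F$ linearly, round $h$ to a dyadic number $2^{-J}$. Let $g=\nabla\cdot F$, and let $g_j$ be its average over dyadic cubes of side $2^jh$. Then
$$
g=(g-g_0)+\sum_{j<J}(g_j-g_{j+1})+g_J .
$$
On a cube, the operator of Bogovskii (1979) is a linear right inverse of the divergence from mean-zero $L^p$ to $W_0^{1,p}$. For $d<p<\infty$, it sends a bounded mean-zero function on a cube of side $\ell$ to a continuous field that vanishes on the boundary, multiplying the uniform norm by $O(\ell)$. Apply it cube by cube, and use the field $g_Jx_1e_1$ for the constant $g_J$. This gives a continuous field $v$, linear in the samples, with $\nabla\cdot v=g$ and
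$$
\|v\|_\infty\lesssim h\|g\|_\infty+\sum_{j=0}^J2^jh\,\|g_j\|_\infty. \tag{9}
$$
By (7) and the divergence theorem, $2^jh\|g_j\|_\infty\lesssim h^s$. Thus $F-v$ has error $O(h^s\log(1/h))$.

**Lower bound: reduction to a matrix.** Let $T$ have worst-case error $\mathcal E$. Divide $\Omega$ into cells of side $1/n$, where $n=\lceil1/h\rceil$. Each interior face $e$ has a center $y_e$ and a coordinate normal $\nu_e$, which points from a cell $Q_e^-$ to a cell $Q_e^+$. A vector $\varphi$ indexed by the interior faces is a *circulation* if its net outflow from every cell is zero.

Near the center of each cell, choose a point at distance $\gtrsim h$ from $E$. Join the points of $Q_e^-$ and $Q_e^+$ by a path of length $O(h)$ that stays at distance $\gtrsim h$ from $E$ and from $\partial(Q_e^-\cup Q_e^+)$. Separation of the nodes allows this by small detours. Mollify the tangent measure of the path at a small fixed multiple of $h$, and multiply by $h^{s+d-1}$.

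The resulting field $V_e$ vanishes on $E$ and satisfies $|\nabla^kV_e|\lesssim h^{s-k}$. It has flux $h^{s+d-1}$ through $e$ and none through other faces. The field $V_\varphi=\sum_e\varphi_eV_e$ is divergence-free whenever $\varphi$ is a circulation.

Let $u_\varphi$ be the Leray projection of $V_\varphi$ on $\mathbb R^d$. Since $V_\varphi$ is supported in $\Omega$, Schauder estimates give $\|u_\varphi\|_{C^t}\lesssim h^{s-t}\|\varphi\|_\infty$ for each fixed noninteger $t>0$. Interpolating between exponents on either side of $s$ gives $\|u_\varphi\|\lesssim\|\varphi\|_\infty$. Define a matrix $\mathsf P$ by
$$
(\mathsf P\varphi)_e=h^{1-d-s}\int_e\big(u_\varphi-T(u_\varphi|_E)\big)\cdot\nu_e\,dS .
$$
It has three properties.

- Its largest absolute row sum satisfies $\|\mathsf P\|\lesssim h^{-s}\mathcal E$.
- It fixes circulations, because for these $u_\varphi=V_\varphi$ vanishes on $E$.
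- Every $\mathsf P\varphi$ has zero net outflow from each cell not touching $\partial\Omega$.

**Lower bound: each scale contributes.** Choose smooth functions $B$ and $G$ supported in $|x|\le2$, as follows. The matrix $B$ has divergence-free columns and equals $I$ for $|x|\le1$; it is obtained by cutting off potentials of the constant fields. The vector $G$ equals $x$ for $|x|\le1$.

Let $\mathcal F$ be the set of faces centered in $[1/4,3/4]^d$. For $e\in\mathcal F$ and $C/n\le r\le1/16$, define two vectors on faces:

- $B_e(e')$ is the mean over $e'$ of $\nu_{e'}\cdot B((x-y_e)/r)\nu_e$;
- $G_e(e')$ is $nr$ times the increment of $\nu_e\cdot G((x-y_e)/r)$ from the center of $Q_{e'}^-$ to the center of $Q_{e'}^+$.

Both are uniformly bounded. Both equal $\nu_e\cdot\nu_{e'}$ if $|y_e-y_{e'}|\le r/2$, and both vanish if $|y_e-y_{e'}|\ge3r$. The first is a circulation. The second is the discrete gradient of a function that vanishes near $\partial\Omega$. Consequently
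$$
\sum_{e\in\mathcal F}\sum_{e'}\mathsf P_{ee'}B_e(e')=\#\mathcal F,\qquad
\sum_{e'\in\mathcal F}\sum_e\mathsf P_{ee'}G_{e'}(e)=0 .
$$

Subtract these identities. Pairs in $\mathcal F\times\mathcal F$ at distance at most $r/2$ cancel. Contributing pairs with only one member in $\mathcal F$ involve $O(rn^d)$ rows. Therefore
$$
n^d\lesssim\sum_{r/2<|y_e-y_{e'}|<3r}|\mathsf P_{ee'}|+rn^d\|\mathsf P\|.
$$
Summing over dyadic $r$ gives $n^d\log n\lesssim n^d\|\mathsf P\|$. Hence $\mathcal E\gtrsim h^s\log(1/h)$.

Finally, by (8), a linear extension operator of norm $\Lambda$ has $\mathcal E\lesssim(1+\Lambda)h^s$. This proves the bound on $\Lambda_s(E)$. ∎

This obstruction is related to the failure of singular integral estimates in $L^\infty$ (de Leeuw and Mirkil, 1964), and to lower bounds on grids for routing (Bartal and Leonardi, 1999) and for transportation norms (Naor and Schechtman, 2007).

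**Corollary 1.** *For $0<s\le2$ and $N\ge2$, $\ \Lambda_s(N)\asymp\log N$.*

*Proof.* Combine Theorem 2 with Theorem 3 for uniform grids. ∎

A different placement of the nodes restores the order $N^{-s/d}$. No method can do better, since a divergence-free bump can hide in an empty ball of radius $\asymp N^{-1/d}$.

**Theorem 4 (Nodes refined along faces).** *For every $s>0$ and all large $N$, some $E\subset\Omega$ with at most $N$ points satisfies $e_s(E)\lesssim N^{-s/d}$.*

*Proof.* Start from the uniform grid of spacing $h=2^{-J}$ and the field $F$ of (7). Say that a grid face has level $j\le J$ if $2^jh$ is the largest side of a dyadic subcube of $\Omega$ whose boundary contains it. There are $O(2^{-j}h^{-d})$ faces of level $j$.

On each such face $e$, add the nodes of a composite quadrature rule that is exact in degree $m$ and has spacing $\asymp2^{-j/d}h$. The total number of nodes is
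$$
\lesssim h^{-d}\sum_j2^{-j}\,2^{j(d-1)/d}\lesssim h^{-d}.
$$
The rule approximates the flux of $u$ through $e$ with error $O(2^{-js/d}h^{s+d-1})$.

Add to $F$ one bump at the center of each face, so that its flux through every face equals the quadrature value. The bumps have amplitude $O(h^s)$ and width $\asymp h$, so (7) still holds. The boundary of a dyadic cube of side $2^jh$ consists of faces of level at least $j$. Hence now $2^jh\|g_j\|_\infty\lesssim2^{-js/d}h^s$, and the right side of (9) is $O(h^s)$. ∎

## 4 Results beyond two derivatives

For $s>2$ a new mechanism appears. If the velocity vanishes on both walls of a thin channel, then its flux determines its second derivative across the channel. That derivative is Hölder continuous. Two channels placed end to end must therefore carry fluxes proportional to the cubes of their widths, and the difference escapes through the gap between them. An array of such junctions multiplies a vector by a matrix.

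For a $p\times n$ matrix $A$ of full row rank, put
$$
\|y\|_A=\min\{\|a\|_\infty:Aa=y\}.
$$

**Theorem 5 (Universality).** *Let $s>2$ and $d\ge2$. Let $A$ have entries in $[-1,1]$ and a right inverse $A^+$ of $\ell^\infty$ operator norm at most $\kappa$, where $\kappa\ge1$. There are a set $E\subset\mathbb R^d$ with $\#E\le C(pn\kappa)^C$, where $C=C(s,d)$, and a linear map $y\mapsto f_y$ such that*
$$
\|f_y\|_E\asymp\|y\|_A\qquad\text{for all }y\in\mathbb R^p .
$$
*Moreover, there is a linear map $(U,y)\mapsto a$ such that $Aa=y$ and $\|a\|_\infty\lesssim\|U\|$ whenever $U\in\mathcal D^s$ interpolates $f_y$.*

*Proof.* Put $k=\lceil s\rceil+1$ and $\gamma=\min(s-2,1)$. For a small constant $c_0=c_0(s,d)$, define a gap size $\ell$, a channel width $w$ and a node spacing $\eta$ by
$$
\ell^\gamma=\frac{c_0}{pn\kappa},\qquad w=\ell^{k/2},\qquad\eta=w^4 .
$$
Then $w\le\ell\le\ell^\gamma$ and $nw\le1$. For $1\le i\le n$ and $1\le j\le p$, let
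$$
w_{i0}=w,\qquad w_{ij}=w\,(1+A_{ji}/2)^{1/3}.
$$

**Step 1: the nodes.** Let $\zeta$ be a smooth 1-periodic function that equals $1$ within distance $1/8$ of $\mathbb Z$, equals $8w$ at distance at least $1/4$ from $\mathbb Z$, and is monotone in between. Its derivatives can be bounded independently of $w$. The *walls* are the following planar curves.

- *Channel walls:* $x_2=i\pm w_{ij}/\zeta(x_1)$ for $j+\ell\le x_1\le j+1-\ell$, where $1\le i\le n$ and $0\le j\le p$. The region between these two curves is channel $(i,j)$.
- *Vertical walls:* the parts of the segments $\{j+\frac12\}\times[0,n+1]$, $0\le j\le p$, that lie outside the channels.
- *Floor and ceiling:* $[\frac12,p+\frac12]\times\{0\}$ and $[\frac12,p+\frac12]\times\{n+1\}$.

Channel $(i,j)$ has half-width $w_{ij}$ at its ends. At its middle the half-width lies between $1/11$ and $1/6$. Each channel wall has length $O(1)$.

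Let $E_2$ be an $\eta$-dense subset of the walls with $O(pn/\eta)$ points, and put
$$
E=E_2\times\big(\eta\mathbb Z\cap[0,1/\eta]\big)^{d-2}.
$$
This set has the stated size.

Choose a smooth partition of unity $\chi_0,\dots,\chi_p$ on $\mathbb R$, with $\chi_j=1$ on $[j+\ell,j+1-\ell]$. It passes from $\chi_{j-1}$ to $\chi_j$ at scale $\ell$ in the gap $|x_1-j|<\ell$, for $1\le j\le p$, and is locally constant elsewhere. Define
$$
f_y=-\tfrac23w^3\sum_{j=1}^py_j\,\chi_j'(x_1)\,e_2\quad\text{on the ceiling},
$$
and $f_y=0$ on the other walls. These data do not depend on $x_3,\dots,x_d$.

**Step 2: a solution gives an interpolant.** Suppose that $Aa=y$. Put
$$
c_{ij}=\tfrac43\sum_{i'\le i}a_{i'}w_{i'j}^3,\qquad c_{0j}=0 .
$$
Let $c_j(x_2)$ be the step function that equals $0$ for $x_2<1$ and jumps to $c_{ij}$ at $x_2=i$, for $1\le i\le n$. With $t=\zeta(x_1)(x_2-i)$, define
$$
q_{ij}(x)=\tfrac12(c_{i-1,j}+c_{ij})+a_i\big(w_{ij}^2\,t-t^3/3\big).
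$$
On the walls of channel $(i,j)$ we have $t=\pm w_{ij}$. There $q_{ij}-c_j$ vanishes together with its gradient.

Fix a smooth cutoff $\Theta$ that equals $1$ near $0$ and is supported in $(-\frac1{12},\frac1{12})$. Set
$$
\psi_j=c_j+\sum_i\Theta(x_2-i)\,(q_{ij}-c_j),\qquad\psi=\sum_j\chi_j(x_1)\,\psi_j .
$$
Each $\psi_j$ is smooth, with derivatives of size $O(\|a\|_\infty)$.

In the gap $|x_1-j|<\ell$ we have $\zeta=1$, so the cubic terms of $\psi_j$ and $\psi_{j-1}$ coincide. Since $|c_{ij}|\lesssim nw^3\|a\|_\infty$, the difference $\psi_j-\psi_{j-1}$ and its derivatives are $O(w^2\|a\|_\infty)$ there. Because $w^2\ell^{-k}=1$, all derivatives of $\psi$ up to order $k$ are $O(\|a\|_\infty)$. Thus
$$
u_a=(\partial_2\psi,-\partial_1\psi,0,\dots,0)\in\mathcal D^s,\qquad\|u_a\|\lesssim\|a\|_\infty .
$$

The gradient of $\psi$ vanishes on the channel walls. Near the vertical walls and the floor, $\psi$ is locally constant. Near the ceiling, $\psi=\sum_j\chi_jc_{nj}$, and $c_{nj}-c_{n0}=\frac23w^3y_j$. Hence $u_a=f_y$ on all walls.

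This proves $\|f_y\|_E\lesssim\|y\|_A$. It also shows that $f_y$ is Lipschitz on the walls with constant $O(\|y\|_A)$.

**Step 3: an interpolant gives a solution.** Let $U\in\mathcal D^s$ interpolate $f_y$. Put $M=\|U\|$ and $M'=M+\|y\|_A$.

If $d=2$, let $u=U$. Otherwise, let $u$ be the average of $(U_1,U_2)$ in the last $d-2$ variables, against a smooth probability density supported in $(0,1/\eta)^{d-2}$ whose gradient has $L^1$ norm $O(\eta)$. In either case $u$ is a planar field with
$$
\|u\|\lesssim M,\qquad|\nabla\cdot u|\lesssim\eta M,\qquad|u-f_y|\lesssim\eta M'\ \text{ on the walls}.
$$

Write the flux of $u$ through the middle section of channel $(i,j)$ as $\frac43w_{ij}^3\,\alpha_{ij}$. By the divergence theorem, the flux through either end section differs from it by $O(\eta M')$. On an end section we use the trapezoidal rule
$$
\int_{-r}^rv=r\,\big(v(r)+v(-r)\big)-\tfrac23r^3v''(\xi),\qquad|\xi|\le r,
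$$
with $v=u_1$ and $r=w_{ij}$. Since $\eta=w^4$, each end section contains a point $z$ with
$$
\alpha_{ij}=-\tfrac12\partial_2^2u_1(z)+O(wM').
$$
The facing ends of consecutive channels lie within $O(\ell)$ of each other, and $\partial_2^2u_1\in C^\gamma$. It follows that
$$
|\alpha_{i0}|\lesssim M+wM',\qquad|\alpha_{ij}-\alpha_{i0}|\lesssim p\,\ell^\gamma M' . \tag{10}
$$

Next apply the divergence theorem to the rectangle $[\frac12,j+\frac12]\times[0,n+1]$. Its boundary consists of walls and of middle sections of channels. We obtain
$$
\tfrac43\sum_i\big(w_{ij}^3\alpha_{ij}-w^3\alpha_{i0}\big)=\tfrac23w^3y_j+O(pn\,\eta M').
$$
Put $\alpha=(\alpha_{i0})_i$. Together with (10), this gives
$$
\|A\alpha-y\|_\infty\lesssim pn\,\ell^\gamma M'=c_0M'/\kappa .
$$

The vector $a=\alpha+A^+(y-A\alpha)$ is linear in $(U,y)$ and solves $Aa=y$. It satisfies
$$
\|y\|_A\le\|a\|_\infty\le CM+Cc_0\|y\|_A .
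$$
For small $c_0$ the last term can be absorbed, so $\|y\|_A\le\|a\|_\infty\lesssim\|U\|$. ∎

**Corollary 2 (Polynomial loss).** *For $s>2$ and $d\ge2$, there is $c=c(s,d)>0$ such that*
$$
N^c\lesssim\Lambda_s(N)\lesssim N^{1/2}.
$$

*Proof.* A closed subspace of codimension $r$ in a Banach space is the range of a projection of norm at most $\sqrt r+2$ (Garling and Gordon, 1971). Apply this to the fields in $\mathcal D^s$ that vanish on $E$. The complementary projection depends only on the samples, and it gives the upper bound.

For the lower bound we use a Hadamard example, in the manner of Sobczyk (1941). Let $n$ be a power of two, and let $H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Apply Theorem 5 to $A=[\,I\ \ {-H}\,]$, with $\kappa=1$. The resulting set has $O(n^C)$ points.

A linear extension operator of norm $\Lambda$ on this set yields a linear right inverse $R$ of $A$ with $\|Ry\|_\infty\lesssim\Lambda\|y\|_A$. Then $\mathsf P=I-RA$ is a projection onto $\ker A$ whose $\ell^\infty$ operator norm is $O(\Lambda)$. The matrix
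$$
\mathsf S=\begin{pmatrix}0&H\\H^{\mathsf T}&0\end{pmatrix}
$$
fixes every vector of $\ker A$. Hence
$$
n=\operatorname{tr}\mathsf P=\operatorname{tr}(\mathsf S\mathsf P)\le n^{-1/2}\sum_{i,j}|\mathsf P_{ij}|\le2\sqrt n\,\|\mathsf P\| .
$$
So $\Lambda\gtrsim\sqrt n$. Take the largest $n$ whose set has at most $N$ points. ∎

## 5 Discussion

Incompressibility makes interpolation a global problem. Up to two derivatives, the only global obstruction is that too much fluid may have to pass through the gaps between nodes, and one network flow measures it. Beyond two derivatives, thin channels can couple their fluxes in arbitrary linear ways. The threshold comes from the trapezoidal rule, which is exact for affine fields and not for quadratic ones. By the Arzelà–Ascoli theorem, data on an arbitrary set extend to $\mathcal D^s$ exactly when their norms on finite subsets are bounded. Thus, for $s\le2$, (6) also gives a criterion for infinite sets.

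For property-preserving surrogates such as that of Sharma et al. (2026), Theorem 3 shows that no choice of kernel gives the optimal worst-case uniform error over $C^s$ fields on quasi-uniform nodes. The unavoidable loss there is one logarithm. It can be removed by a nonlinear reconstruction, or by the nodes and linear reconstruction of Theorem 4, which need only a constant factor more samples. These statements do not affect the optimality of a kernel interpolant in its own Hilbert norm.

We close with the limitations. The exponent in Corollary 2 is not optimized, and the sharp exponent for $s>2$ remains open. The node sets that force polynomial loss are highly nonuniform, and their diameter grows with $N$. We have not analyzed the running time of Algorithm 1, or whether a standard kernel attains the rate of Theorem 4 on those nodes.

## References

Bartal, Y., Leonardi, S., 1999. On-line routing in all-optical networks. *Theoret. Comput. Sci.* 221.

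Bogovskii, M.E., 1979. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Math. Dokl.* 20.

Brudnyi, Y., Shvartsman, P., 1997. The Whitney problem of existence of a linear extension operator. *J. Geom. Anal.* 7.

Chu, J., Kaji, S., 2026. Polynomial interpolation of a vector field on a convex polyhedral domain. arXiv:2602.01803.

de Leeuw, K., Mirkil, H., 1964. A priori estimates for differential operators in $L_\infty$ norm. *Illinois J. Math.* 8.

Englert, M., Gupta, A., Krauthgamer, R., Räcke, H., Talgam-Cohen, I., Talwar, K., 2014. Vertex sparsifiers: new results from old techniques. *SIAM J. Comput.* 43.

Fakcharoenphol, J., Rao, S., Talwar, K., 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69.

Fefferman, C., 2005a. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161.

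Fefferman, C., 2005b. A generalized sharp Whitney theorem for jets. *Rev. Mat. Iberoam.* 21.

Fefferman, C., 2009. Extension of $C^{m,\omega}$-smooth functions by linear operators. *Rev. Mat. Iberoam.* 25.

Fefferman, C., Luli, G.K., 2014. The Brenner–Hochster–Kollár and Whitney problems for vector-valued functions and jets. *Rev. Mat. Iberoam.* 30.

Fuselier, E., 2008. Sobolev-type approximation rates for divergence-free and curl-free RBF interpolants. *Math. Comp.* 77.

Gale, D., 1957. A theorem on flows in networks. *Pacific J. Math.* 7.

Gao, W., 2026. Structure-preserving quasi-interpolation for vector-valued function with multiple physical constraints. arXiv:2609.12912.

Garling, D.J.H., Gordon, Y., 1971. Relations between some constants associated with finite dimensional Banach spaces. *Israel J. Math.* 9.

Gmeineder, F., Schiffer, S., 2024. Extensions of divergence-free fields in $L^1$-based function spaces. Preprint.

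Kato, T., Mitrea, M., Ponce, G., Taylor, M., 2000. Extension and representation of divergence-free vector fields on bounded domains. *Math. Res. Lett.* 7.

Naor, A., Schechtman, G., 2007. Planar earthmover is not in $L_1$. *SIAM J. Comput.* 37.

Narcowich, F.J., Ward, J.D., 1994. Generalized Hermite interpolation via matrix-valued conditionally positive definite functions. *Math. Comp.* 63.

Räcke, H., 2008. Optimal hierarchical decompositions for congestion minimization in networks. *Proc. 40th ACM STOC.*

Raviart, P.A., Thomas, J.M., 1977. A mixed finite element method for 2nd order elliptic problems. In *Mathematical Aspects of Finite Element Methods.* Springer.

Schiffer, S., 2022. $L^\infty$-truncation of closed differential forms. *Calc. Var. Partial Differential Equations* 61.

Sharma, R., Lowery, M., Owhadi, H., Shankar, V., 2026. Fluids you can trust: property-preserving operator learning for incompressible flows. arXiv:2602.15472.

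Sobczyk, A., 1941. Projections in Minkowski and Banach spaces. *Duke Math. J.* 8.

Strang, G., 1983. Maximal flow through a domain. *Math. Programming* 26.

Sun, Z., Dong, L., Ling, L., 2026. Error estimates for vector field interpolation based on generalized matrix-valued kernels. arXiv:2608.04313.

Wendland, H., 2005. *Scattered Data Approximation.* Cambridge University Press.

Whitney, H., 1934. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36.
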